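# A Discrete Thresholding Theorem for Variational Models with Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pock, Cremers, Bischof, and Chambolle showed that a scalar variational problem with a convex regularizer and a nonconvex data term is solved globally by thresholding a solution of an infinite-dimensional convex problem. We prove a finite-dimensional, quantitative form of this theorem. On a periodic grid of mesh size $\varepsilon$, we use spectral derivatives and apply a positive filter before thresholding. The energy of the resulting functions, averaged over the threshold, never exceeds the discrete energy. For periodic problems with data of Hölder–Zygmund smoothness $\alpha\in(0,2]$, discrete minimizers give an average error $O(\varepsilon^\alpha)$. The constant does not depend on the regularizer, which may be any nonnegative lower semicontinuous convex function that is finite at the origin. No deterministic method using as many point values of the data has a better worst-case order. For $\alpha\le1$, the estimate extends to rectangles with reflection-symmetric regularizers. It also extends to Hölder Lagrangians with power growth on Lipschitz domains, provided they are even in the gradient or the range constraint is inactive. For Lipschitz data the error is thus $O(\varepsilon)$. In contrast, the original scheme can have an error of at least $c\sqrt\varepsilon$, and no finite-difference gradient with a fixed stencil attains order one for all regularizers.

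## 1. Introduction

Many problems in imaging ask for a scalar function $u$ on a $d$-dimensional domain that minimizes

$$F(u)=\int_\Omega f(x,u(x),\nabla u(x))\,dx. \tag{1.1}$$

Typically $f(x,t,p)=h(p)+g(x,t)$, where the regularizer $h$ is convex and the data term $g$ is not convex in $t$. Descent methods may then stop at local minimizers. Global methods avoid this by treating the label $t$ as an additional dimension, in either a discrete or a continuous setting.

### 1.1. Discrete setting

Ishikawa [13] showed that labeling problems with ordered labels and convex pairwise interactions reduce to a minimum cut. The solution is exact for the graph energy, but that energy need not approximate (1.1). For example, discrete total variations that have a fixed stencil and satisfy the coarea formula converge to crystalline limits [10].

### 1.2. Spatially continuous setting

Building on [1, 9], Pock, Cremers, Bischof, and Chambolle [21] extend $F$ to a convex functional $\mathcal F$ of functions $v(x,t)$. Their main result [21, Theorem 3.1] states that, for $f$ continuous in $(x,t)$ and convex in $p$, the upper level sets of a minimizer of $\mathcal F$ are subgraphs of global minimizers of $F$.

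What one computes, however, is a minimizer of a finite-difference approximation of $\mathcal F$. The coarea formula behind the theorem is lost in this step, so the theorem gives no guarantee for the computed solution.

### 1.3. Contributions

We give a convex problem on a grid of mesh size $\varepsilon$ for which thresholding remains valid. It has one unknown per node and, for $f=h+g$, pointwise dual constraints of the same form as in [21].

- **Thresholding.** For periodic nonnegative Lagrangians that are convex and lower semicontinuous in $p$ and bounded at $p=0$, every discrete function of finite energy yields real analytic functions $u_s$. The mean of $F(u_s)$ over $s\in[0,1]$ is at most the discrete energy (Theorem 3.1).
- **Rate.** Suppose that $f=h+g$ is periodic and that the second differences of $g$ are at most $2M|y|^\alpha$, with $0<\alpha\le2$. For a discrete minimizer,
$$\int_0^1F(u_s)\,ds\le\inf F+6(d+1)M\varepsilon^\alpha$$
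(Theorem 3.2). No growth of $h$, and no regularity of minimizers or calibrations, is assumed. If $h$ is finite near $0$, there is a dual certificate of the same accuracy (Theorem 3.3).
- **Bounded domains.** The rate holds on rectangles if $h$ is symmetric under coordinate reflections and smoothness is measured after even reflection of $g$ (Theorem 4.1). For $\alpha\le1$ it holds for Hölder Lagrangians with power growth on Lipschitz domains, if $f$ is even in $p$ or the range constraint is inactive (Theorem 4.2).
- **Sharpness.** In the periodic setting, the order is optimal for each fixed regularizer among deterministic methods that use point values of $g$ (Theorem 5.1). For Lipschitz regularization and a Lipschitz data term, the scheme of [21] can have error at least $c\sqrt\varepsilon$. Every fixed stencil has order less than one on some such problem (Theorem 5.2).

Our bounds concern the mean over thresholds, and hence most thresholds rather than all of them. Optimality refers to the number of data values and not to running time. We report no experiments.

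Section 2 reviews earlier work. Section 3 proves the thresholding theorem, and section 4 treats bounded domains. Section 5 discusses the algorithm and the lower bounds.

## 2. Related work

The continuous theorem of [21] was extended by Bouchitté and Fragalà [7], who proved strong duality with boundary conditions and certain discontinuous Lagrangians. Korda and Ríos-Zertuche [15] allow measurable Lagrangians and pointwise constraints. Both results concern infinite-dimensional problems.

On the discrete side, Möllenhoff and Cremers [18] improve the treatment of the label variable and keep finite differences in $x$. Bach [2] and Bauermeister et al. [5] analyze label discretization when the set of pixels is fixed. A recent discretization by Young measures is given in [6]. Sullivan [23] and Kirsanov and Gortler [14] obtain convergent combinatorial methods on cell complexes with an increasing number of face directions. We know of no earlier estimate of optimal order, jointly in $x$ and $t$, for general convex regularizers.

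Rates are known for related convex problems. For total variation denoising, mollification gives an energy error $O(\sqrt\varepsilon)$ for finite differences [24], and the order $2/3$ occurs for a straight edge [8]. First-order energy estimates are known for anisotropic total variation [19] and under regularity assumptions on the dual solution [4, 8]. For $d=1$, the lifted regularizer is the action of dynamic optimal transport. Ishida and Lavenant [12] discretize that transport problem with error $O(\sqrt\varepsilon)$.

We borrow three ideas. Comparison through sampling and reconstruction operators is used in [17, 24]. Positive trigonometric kernels are classical [16], and they give rates for sum-of-squares hierarchies [3]. The bump construction in Theorem 5.1 is standard [20]. Our observation is that, with spectral derivatives, a single positive kernel commutes exactly with the gradient in both sampling and reconstruction. Neither step then increases a convex regularizer.

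## 3. Convex representation

Let $\mathbb T=\mathbb R/\mathbb Z$ and $z=(x,t)\in\mathbb T^{d+1}$. For $y\in\mathbb T^{d+1}$, we write $|y|$ for the norm of its representative in $[-\frac12,\frac12]^{d+1}$. In this section we assume the following.

> **(A)** The function $f:\mathbb T^{d+1}\times\mathbb R^d\to[0,\infty]$ is Borel, each $f(z,\cdot)$ is convex and lower semicontinuous, and $\sup_zf(z,0)<\infty$.

We consider (1.1) for real-valued $u\in W^{1,1}(\mathbb T^d)$ and put $m=\inf F$. As in [21], define

$$H(z,p^x,p^t)=\begin{cases}|p^t|\,f(z,p^x/|p^t|)&\text{if }p^t<0,\\ \lim_{a\downarrow0}a\,f(z,p^x/a)&\text{if }p^t=0,\\+\infty&\text{if }p^t>0.\end{cases}$$

Then $H(z,\cdot)$ is the support function of $\{\phi:\phi^t\ge f^*(z,\phi^x)\}$ [22, Corollaries 8.5.2 and 13.5.1]. In particular, it is a supremum of linear functions, so Jensen's inequality applies to it.

Let $\mathcal C$ be the set of $w\in BV_{\rm loc}(\mathbb R^{d+1})$ for which $w+t$ is periodic. Then $Dw$ is a measure on $\mathbb T^{d+1}$. With $\nu=Dw/|Dw|$, set

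$$\mathcal F(w)=\int_{\mathbb T^{d+1}}H(z,\nu(z))\,d|Dw|(z).$$

The periodic counterpart of the subgraph function of $u$ is $w_u=\lceil u(x)-t\rceil$. Its derivative is the image of $(\nabla u,-1)\,dx$ under $x\mapsto(x,u(x))$. Hence $\mathcal F(w_u)=F(u)$. The translate $w_u(\cdot-y)$ corresponds to

$$u^y(x)=u(x-y^x)+y^t.$$

**The grid.** Fix $N\ge1$, and let $\varepsilon=1/(2N+1)$ and $G=(\varepsilon\mathbb Z/\mathbb Z)^{d+1}$. We write $\langle a\rangle=\varepsilon^{d+1}\sum_{z\in G}a(z)$. Summing geometric series gives

$$\langle a\rangle=\int_{\mathbb T^{d+1}}a\quad\text{for trigonometric polynomials of degree at most }2N\text{ in each variable.}\tag{3.1}$$

Let $\mathcal P_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. Interpolation identifies $\mathcal P_N$ with $\mathbb R^G$. Our unknown lies in

$$V_N=\{-t+\psi:\psi\in\mathcal P_N\}.$$

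Its discrete gradient is its exact gradient, evaluated at the nodes.

**The filter.** Put $\theta_N=(N+2)^{-2}$ and $a_j=\sqrt{2/(N+2)}\,\sin\frac{\pi(j+1)}{N+2}$. We add a small constant to the Fejér–Korovkin kernel and set

$$\kappa(s)=(1-\theta_N)\Big|\sum_{j=0}^Na_je^{2\pi ijs}\Big|^2+\theta_N,\qquad\rho(z)=\prod_{j=1}^{d+1}\kappa(z_j),\qquad J=\rho*\rho.$$

The kernels $\rho$ and $J$ are even, strictly positive probability densities in $\mathcal P_N$.

We need their moments. Since $\sum a_j^2=1$ and $\sum a_ja_{j+1}=\cos\frac\pi{N+2}$, the integral of $1-\cos2\pi s$ is at most $6\theta_N$ against $\kappa$ and at most $12\theta_N$ against $\kappa*\kappa$. Moreover, $8s^2\le1-\cos2\pi s$ for $|s|\le\frac12$, and $\theta_N\le4\varepsilon^2$. Hölder's inequality now gives, for $0<\alpha\le2$,

$$\int\rho(y)|y|^\alpha dy\le c_d\varepsilon^\alpha,\qquad\int J(y)|y|^\alpha dy\le c_d\varepsilon^\alpha,\qquad c_d=6(d+1).\tag{3.2}$$

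### 3.1. Convex relaxation

Let $H_N(z,p)=\int\rho(z-\zeta)H(\zeta,p)\,d\zeta$. The discrete problem is

$$m_N=\inf_{v\in V_N}E_N(v),\qquad E_N(v)=\big\langle H_N(z,\nabla v(z))\big\rangle.\tag{3.3}$$

It is convex, and $E_N(-t)<\infty$. We call $v$ an *$\eta$-minimizer* if $E_N(v)\le m_N+\eta$. For $w\in\mathcal C$, we write $\rho*w$ for $-t+\rho*(w+t)$, which belongs to $V_N$.

**Theorem 3.1.** *Assume (A).*

(a) *Let $v\in V_N$ have finite energy, and put $\hat v=\rho*v$. For every $s\in\mathbb R$, the set $\{\hat v>s\}$ is the subgraph of a periodic real analytic function $u_s$, and*

$$\int_0^1F(u_s)\,ds=\mathcal F(\hat v)\le E_N(v).$$

(b) *For every $w\in\mathcal C$,*

$$E_N(\rho*w)\le\int J(y)\,\mathcal F(w(\cdot-y))\,dy.$$

*In particular,*

$$m\le m_N\le\inf_u\int J(y)F(u^y)\,dy.\tag{3.4}$$

*Proof.* (a) The function $z'\mapsto\rho(z-z')\nabla v(z')$ has degree at most $2N$. By (3.1), at every point $z$ of the torus,

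$$\nabla\hat v(z)=\varepsilon^{d+1}\sum_{z'\in G}\rho(z-z')\nabla v(z').\tag{3.5}$$

Finite energy implies $\partial_tv\le0$ on $G$. Also $\langle\partial_tv\rangle=-1$. Therefore $\partial_t\hat v\le-\min\rho<0$ everywhere.

Since $\hat v(x,t+1)=\hat v(x,t)-1$, the equation $\hat v(x,u_s(x))=s$ has a unique solution. By the implicit function theorem, $u_s$ is analytic and $\nabla u_s=\nabla_x\hat v/|\partial_t\hat v|$.

As $s$ ranges over $[0,1)$, the value $u_s(x)$ ranges over one period in $t$. The substitution $t=u_s(x)$, $ds=|\partial_t\hat v|\,dt$, gives

$$\int_0^1F(u_s)\,ds=\int_{\mathbb T^{d+1}}f\Big(z,\frac{\nabla_x\hat v}{|\partial_t\hat v|}\Big)|\partial_t\hat v|\,dz=\mathcal F(\hat v).$$

By (3.5) and sublinearity,

$$H(z,\nabla\hat v(z))\le\varepsilon^{d+1}\sum_{z'\in G}\rho(z-z')H(z,\nabla v(z')).$$

Integration in $z$ yields $\mathcal F(\hat v)\le E_N(v)$.

(b) Let $v=\rho*w$, so that $\nabla v(z')=\int\rho(z'-z)\nu(z)\,d|Dw|(z)$. For every $\zeta$, Jensen's inequality gives

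$$H(\zeta,\nabla v(z'))\le\int\rho(z'-z)H(\zeta,\nu(z))\,d|Dw|(z).$$

Multiply by $\rho(z'-\zeta)$, integrate in $\zeta$, and average over $z'\in G$. By (3.1), $\langle\rho(\cdot-\zeta)\rho(\cdot-z)\rangle=J(\zeta-z)$. Substituting $\zeta=z+y$ and using Tonelli's theorem, we obtain

$$E_N(v)\le\int J(y)\int H(z+y,\nu(z))\,d|Dw|(z)\,dy.$$

The inner integral equals $\mathcal F(w(\cdot-y))$. Finally, (3.4) follows from (a) and from (b) with $w=w_u$. ∎

Thus the whole discretization error comes from translating a graph by a random vector of size $O(\varepsilon)$. An autonomous regularizer is invariant under such translations. To use this, we specialize (A).

> **(B)** We have $f(z,p)=h(p)+g(z)$. Here $h:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous with $h(0)<\infty$. The function $g\ge0$ is bounded, Borel, and continuous in $t$.

Define

$$e_N(x)=\sup_t\,(J*g-g)(x,t),\qquad\omega(y)=\int_{\mathbb T^d}\sup_t\Big[\frac{g(z+y)+g(z-y)}2-g(z)\Big]dx.$$

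Our smoothness assumption, for some $0<\alpha\le2$, is

$$\omega(y)\le M|y|^\alpha\quad\text{for all }y.\tag{3.6}$$

It is one-sided, and it is integrated in $x$. It therefore allows concave kinks when $\alpha=2$ and image edges when $\alpha=1$.

**Theorem 3.2.** *Assume (B). Then $m=\inf_{\mathcal C}\mathcal F$, and*

$$0\le m_N-m\le\int e_N\,dx\longrightarrow0\quad\text{as }N\to\infty.$$

*If (3.6) holds, then $\int e_N\,dx\le c_dM\varepsilon^\alpha$, and every $\eta$-minimizer of (3.3) satisfies*

$$\int_0^1\big(F(u_s)-m\big)\,ds\le\eta+c_dM\varepsilon^\alpha.\tag{3.7}$$

*Proof.* Let $w\in\mathcal C$ satisfy $\mathcal F(w)<\infty$. Then $\mu=-D_tw$ is a nonnegative measure. Its $x$-marginal is Lebesgue measure, because $w+t$ is periodic.

The function $H$ is the sum of $-g(z)p^t$ and a term independent of $z$. Hence

$$\int J(y)\mathcal F(w(\cdot-y))\,dy=\mathcal F(w)+\int(J*g-g)\,d\mu\le\mathcal F(w)+\int e_N\,dx.$$

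Theorem 3.1 now gives

$$m\le m_N\le\inf_{\mathcal C}\mathcal F+\int e_N\,dx\le m+\int e_N\,dx.$$

Translations are continuous on $L^1(\mathbb T^d;C(\mathbb T))$, and this space contains $g$. By (3.2), $J$ is an approximate identity. Thus $\int e_N\,dx\to0$, which also proves $m=\inf_{\mathcal C}\mathcal F$.

Since $J$ is even, $\int e_N\,dx\le\int J(y)\omega(y)\,dy$. The remaining claims follow from (3.2) and Theorem 3.1(a). ∎

The integrand in (3.7) is nonnegative. So, for any $\lambda>1$, all thresholds outside a set of measure $1/\lambda$ are optimal up to $\lambda(\eta+c_dM\varepsilon^\alpha)$. If we take $N=2^j$ and summable tolerances $\eta_j$, then almost every fixed $s$ gives a minimizing sequence for $F$. The identity $m=\inf_{\mathcal C}\mathcal F$ is the periodic form of the exactness proved in [21], obtained here as a limit of the discrete theorem.

### 3.2. Duality

The same filter turns a discrete dual solution into a certificate for the continuous problem.

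**Theorem 3.3.** *Assume (B) and (3.6), and let $h$ be finite near $0$. There is a field $\hat\phi\in\mathcal P_N^{d+1}$ such that $\bar\phi=\hat\phi+(0,e_N(x))$ is divergence-free and satisfies*

$$\bar\phi^t+g\ge h^*(\bar\phi^x)\quad\text{everywhere},\qquad m-c_dM\varepsilon^\alpha\le-\int\bar\phi^t\,dz\le m.$$

*Proof.* For fields $P$ on $G$, put $\Phi(P)=\langle H_N(z,P(z))\rangle$. This sublinear function is finite near the constant field $P_0=(0,-1)$. Problem (3.3) minimizes it over $P_0+\nabla\mathcal P_N$. By Fenchel duality [22, Theorem 31.1], there is a field $\phi$ with $\langle\phi\cdot\nabla\psi\rangle=0$ for all $\psi\in\mathcal P_N$ and

$$\Phi(P)\ge m_N+\langle\phi\cdot(P-P_0)\rangle\quad\text{for all }P.$$

Taking $P=0$ gives $-\langle\phi^t\rangle\ge m_N$. Scaling $P$ gives $\Phi(P)\ge\langle\phi\cdot P\rangle$. Testing with fields supported at a single node, we find

$$\phi^t+\rho*g\ge h^*(\phi^x)\quad\text{on }G.\tag{3.8}$$

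Identify $\phi$ with its interpolant. By (3.1), $\operatorname{div}\phi=0$. Let $\hat\phi=\rho*\phi$. Average (3.8) with the weights $\varepsilon^{d+1}\rho(z-z')$, which sum to one. By (3.1) and convexity,

$$h^*(\hat\phi^x)\le\hat\phi^t+J*g\le\bar\phi^t+g.$$

Moreover, $-\int\bar\phi^t\ge m_N-\int e_N\,dx\ge m-c_dM\varepsilon^\alpha$.

Conversely, for every $u$, Fenchel's inequality and $\operatorname{div}\hat\phi=0$ give

$$F(u)\ge\int\hat\phi\cdot Dw_u-\int e_N\,dx=-\int\bar\phi^t\,dz.\qquad∎$$

## 4. Convex regularity terms on bounded domains

We now minimize (1.1) on a bounded domain $\Omega$, with natural boundary conditions, over $u\in W^{1,1}(\Omega)$ with values in $[0,\frac12]$. Any bounded range can be scaled to this one. We denote the energy by $F_\Omega$ and its infimum by $m_\Omega$.

Let $\Pi(t)=\operatorname{dist}(t,\mathbb Z)$, applied componentwise to vectors. We put $\Pi'=1$ on $[0,\frac12]+\mathbb Z$ and $\Pi'=-1$ elsewhere. For Sobolev functions $U$, we have $\nabla(\Pi\circ U)=\Pi'(U)\nabla U$ almost everywhere.

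### 4.1. Rectangles

After scaling the axes, let $\Omega=(0,\frac12)^d$, and let $g$ be defined on $[0,\frac12]^{d+1}$. Suppose that

$$h(\pm p_1,\dots,\pm p_d)=h(p)\quad\text{for all choices of signs.}\tag{4.1}$$

This covers the quadratic, total variation, Huber, and Lipschitz regularizers of [21]. For $U$ on $\mathbb T^d$ and $\sigma\in\{\pm1\}^d$, define $U^\sigma(x)=\Pi(U(\sigma_1x_1,\dots,\sigma_dx_d))$ on $\Omega$.

**Theorem 4.1.** *Assume (4.1), and let $h$ and $g^\sharp=g\circ\Pi$ satisfy (B) and (3.6). Every $\eta$-minimizer of (3.3) for $h+g^\sharp$ satisfies*

$$2^{-d}\sum_\sigma\int_0^1F_\Omega(u_s^\sigma)\,ds\le m_\Omega+2^{-d}\big(\eta+c_dM\varepsilon^\alpha\big).$$

*Proof.* Let $F$ be the periodic energy. By (4.1), $F(U)=\sum_\sigma F_\Omega(U^\sigma)$ and $F(u\circ\Pi)=2^dF_\Omega(u)$. Hence $m=2^dm_\Omega$, and (3.7) applies. ∎

Condition (3.6) for $g^\sharp$ holds in the following cases.

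1. If $g$ is Hölder continuous with exponent $\alpha\le1$, then so is $g^\sharp$.

2. Let $g(x,t)=\ell(I(x),x,t)$, with $\ell$ Lipschitz and $I$ a bounded, possibly vector-valued, $BV$ image. Then $\alpha=1$, since $\|I\circ\Pi(\cdot+y^x)-I\circ\Pi\|_{L^1}\le2^d|y|\,|DI|(\Omega)$. This includes truncated quadratic differences. It also includes absolute differences in stereo when the displaced image is Lipschitz.

3. Let $g(x,t)=\min\{(t-I(x))^2,\tau\}$ with $I\in C^{1,1}(\overline\Omega;[0,\frac12])$. Then $\alpha=2$. Indeed, $g^\sharp$ is the minimum of $\tau$ and the functions $(k\pm t-I(\Pi x))^2$, $k\in\mathbb Z$. Its second difference at $z$ is at most that of a function attaining the minimum at $z$. This is $O(|y|^2)$ unless $x$ lies within $|y|$ of a reflection hyperplane. On that set, which has measure $O(|y|)$, it is $O(|y|)$.

### 4.2. General Lagrangians

Let $\Omega\subset(\frac14,\frac34)^d$ be a Lipschitz domain. Let $f:\Omega\times[0,\frac12]\times\mathbb R^d\to[0,\infty)$ be convex in $p$. Assume that, for some $1\le q<\infty$, $0<\alpha\le1$, and $\Lambda\ge1$,

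$$\begin{gathered}\Lambda^{-1}|p|^q-\Lambda\le f(z,p)\le\Lambda(1+|p|^q),\\|f(z,p)-f(z',p)|\le\Lambda|z-z'|^\alpha(1+|p|^q).\end{gathered}\tag{4.2}$$

The periodic Lagrangian

$$f^\sharp(x,t,p)=\mathbf 1_\Omega(x)\,f(x,\Pi(t),\Pi'(t)p)$$

satisfies (A), and its energy is $F(U)=F_\Omega(\Pi\circ U)$.

**Theorem 4.2.** *Assume (4.2). Suppose either that $f$ is even in $p$, or that $m_\Omega$ does not change when the range is restricted to $[\frac18,\frac38]$. Every $\eta$-minimizer of (3.3) for $f^\sharp$ satisfies*

$$\int_0^1F_\Omega(\Pi\circ u_s)\,ds\le m_\Omega+\eta+C\varepsilon^\alpha,$$

*where $C$ depends only on $\Omega$, $q$, $\alpha$, and $\Lambda$.*

The second alternative covers the unconstrained problem, after rescaling $t$, whenever truncation at two fixed levels does not increase the energy.

*Proof.* Choose $u$ with $F_\Omega(u)\le m_\Omega+\varepsilon^\alpha$. In the second case, choose it with values in $[\frac18,\frac38]$. Comparison with a constant gives $\int_\Omega|\nabla u|^q\le C$.

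We first show that $u$ has little energy near the boundary:

$$A(r):=\int_{\{x\in\Omega\,:\,\operatorname{dist}(x,\partial\Omega)<r\}}(1+|\nabla u|^q)\,dx\le C(r^\alpha+\varepsilon^\alpha)\quad\text{for all }r>0.\tag{4.3}$$

Glue the inward directions of finitely many Lipschitz charts with a partition of unity. This gives a smooth, compactly supported field $X$ with the following property. For small $r$, the diffeomorphism $\Psi=\mathrm{id}+rX$ maps $\Omega$ into $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge cr\}$.

Convexity and the growth bound imply

$$|f(z,p)-f(z,p')|\le C(1+|p|+|p'|)^{q-1}|p-p'|.$$

Both $\Psi-\mathrm{id}$ and its derivative are $O(r)$. A change of variables and (4.2) therefore yield

$$m_\Omega\le F_\Omega(u\circ\Psi)\le\int_{\Psi(\Omega)}f(x,u,\nabla u)\,dx+Cr^\alpha.$$

Consequently, the energy of $u$ on $\Omega\setminus\Psi(\Omega)$ is at most $\varepsilon^\alpha+Cr^\alpha$. This set contains the boundary layer of width $cr$, whose measure is $O(r)$. The lower bound in (4.2) gives (4.3) for small $r$. For the remaining $r$, (4.3) follows from the bound on $\int_\Omega|\nabla u|^q$.

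Next, extend $u$ to $U\in W^{1,q}(\mathbb T^d)$ by reflection in the Lipschitz charts and a partition of unity. The reflections are bi-Lipschitz and fix the boundary, and $u$ is bounded. Hence $\int|\nabla U|^q\le C$, and

$$\int_{\{x\notin\Omega\,:\,\operatorname{dist}(x,\Omega)\le r\}}(1+|\nabla U|^q)\,dx\le C\big(r+A(Cr)\big).\tag{4.4}$$

Let $|y|\le\frac18$, and split the integral $F(U^y)$ over $x\in\Omega$ into two parts.

- Suppose $x-y^x\in\Omega$. Then either $f$ is even or $U^y(x)\in[0,\frac12]$, so the factor $\Pi'$ has no effect. By (4.2), these points contribute at most $F_\Omega(u)+C|y|^\alpha$.
- The other points contribute at most $C(|y|^\alpha+\varepsilon^\alpha)$, by the growth bound, (4.3), and (4.4).

For $|y|>\frac18$, we simply have $F(U^y)\le C$. Thus, for all $y$,

$$F(U^y)\le m_\Omega+C(|y|^\alpha+\varepsilon^\alpha).$$

Now (3.4) and (3.2) give $m_N\le m_\Omega+C\varepsilon^\alpha$, and Theorem 3.1(a) completes the proof. ∎

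## 5. Numerical algorithms

### 5.1. Primal-dual algorithm

Under (B), problem (3.3) is the saddle-point problem

$$\inf_{v\in V_N}\ \sup_{\phi\text{ satisfying }(3.8)}\ \langle\phi\cdot\nabla v\rangle.$$

The constraint sets are those of [21, section 4], with $g$ replaced by $\rho*g$, so the pointwise projections are unchanged.

For the four regularizers considered there, a saddle point exists. Indeed, $E_N$ is lower semicontinuous and coercive modulo constants, and the proof of Theorem 3.3 supplies a dual solution. The primal-dual iteration of [11, 21] therefore converges when the product of its step sizes is less than $\|\nabla\|^{-2}$, where $\|\nabla\|=2\pi N\sqrt{d+1}$. The gradient, the divergence, and the filter each cost $O(|G|\log|G|)$ operations with the fast Fourier transform.

### 5.2. Optimality of the rate

For $0<\alpha\le2$, let $\mathcal G_\alpha$ consist of the continuous functions $g:\mathbb T^{d+1}\to[0,1]$ with

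$$|g(z+y)+g(z-y)-2g(z)|\le2|y|^\alpha.$$

**Theorem 5.1.** *Fix any $h$ as in (B). There are constants $c,C>0$, depending only on $d$ and $\alpha$, with the following properties.*

(a) *For $g\in\mathcal G_\alpha$, the $S=\varepsilon^{-(d+1)}$ values of $g$ on $G$ suffice to find $u$ with $F(u)\le m+CS^{-\alpha/(d+1)}$.*

(b) *Every deterministic, possibly adaptive, method that uses at most $S\ge1$ point values of $g$ returns, for some $g\in\mathcal G_\alpha$, a function $u$ with $F(u)\ge m+cS^{-\alpha/(d+1)}$.*

*Proof.* (a) By (3.2), both $\rho*g$ and $J*g$ are uniformly within $c_d\varepsilon^\alpha$ of $g$. If $v$ has finite energy, then $-\partial_tv$ is nonnegative on $G$ and has mean one. Replacing $\rho*g$ by $g$ in (3.3) therefore changes the energy by at most $c_d\varepsilon^\alpha$. An $\varepsilon^\alpha$-minimizer of the sampled problem thus satisfies (3.7) with $M=1$ and $\eta=(1+2c_d)\varepsilon^\alpha$.

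It remains to select $s$ without further values of $g$. Put $\tilde g(z)=\langle\rho(z-\cdot)g\rangle$. By (3.1),

$$\tilde g(z)-g(z)=\langle\rho(z-\cdot)(g-\rho*g)\rangle+(J*g-g)(z).$$

Hence $\|\tilde g-g\|_\infty\le2c_d\varepsilon^\alpha$. Choose $s$ for which the energy of $u_s$ with data $\tilde g$ is at most its mean over $s$.

(b) Run the method on $g\equiv1$, and let $u$ be its output. Fix $b\in C_c^\infty((0,1)^{d+1})$ with $0\le b\le1$ and $\gamma=\int b(x,\frac12)\,dx>0$. Let

$$R=\big\lceil\max\{(8S)^{1/(d+1)},\,8/\gamma\}\big\rceil.$$

Divide the torus into $R$ horizontal slabs, each consisting of $R^d$ cubes of side $1/R$. At most $R/4$ slabs contain more than $R^d/2$ query points. At most $4/\gamma\le R/2$ slabs contain $(x,u(x))$ for a set of $x$ of measure greater than $\gamma/4$. Choose a slab of neither kind.

Let $B$ be the sum of rescaled copies of $b$ on those cubes of this slab that contain no query point. Its second differences are bounded by $C\min\{1,R^2|y|^2\}\le C(R|y|)^\alpha$. Hence $g=1-c_0R^{-\alpha}B$ lies in $\mathcal G_\alpha$ for a small constant $c_0$. The method returns the same $u$ for this $g$.

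Since $\int\nabla u=0$, Jensen's inequality gives

$$F(u)\ge h(0)+1-c_0R^{-\alpha}\gamma/4.$$

The constant function at the middle of the slab has energy at most $h(0)+1-c_0R^{-\alpha}\gamma/2$. As $R\le CS^{1/(d+1)}$, the claim follows. ∎

### 5.3. Finite differences

Let $\Omega=(0,1)^d$, fix $\beta>0$, and take the range $[0,t_1]$ with an integer $t_1\ge\beta+1$. We use the Lipschitz regularizer of [21], which is $0$ for $|p|\le\beta$ and $+\infty$ otherwise. The data term is

$$g=|\xi|,\qquad\xi(x,t)=t-\beta x_1-\tfrac12.$$

The global minimum is $0$, attained by $u=\beta x_1+\frac12$. After rescaling, Theorem 4.1 solves this problem with error $O(\varepsilon)$.

Now let $1/\varepsilon$ be an integer, and consider a finite-difference gradient on $\varepsilon\mathbb Z^{d+1}$,

$$D_jv(z)=\varepsilon^{-1}\sum_{a\in\mathcal A}c_{j,a}\,v(z+\varepsilon a),\qquad j\in\{1,\dots,d,t\}.$$

We assume that the finite set $\mathcal A\subset\mathbb Z^{d+1}$ and the real coefficients are independent of $\varepsilon$, and that $D$ is exact on affine functions.

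Put $Q=[\frac18,\frac78]^d$ and $\mu=-D_tv$. We call a grid function $v$ with values in $[0,1]$ *admissible* if $v=1$ for $t\le0$, $v=0$ for $t\ge t_1$, and

$$|(D_1v,\dots,D_dv)|\le\beta\mu\quad\text{at all nodes with }x\in Q.$$

These are the constraints of the discrete lifted problem away from $\partial\Omega$. However that boundary is treated, the discrete energy is at least

$$W=\varepsilon^{d+1}\sum_{x\in Q}\sum_t g\,\mu.$$

Define

$$P(\theta)=\sum_{a\in\mathcal A}(c_{1,a}+\beta c_{t,a})\,e^{-i\theta(a_t-\beta a_1)}.$$

Exactness on affine functions gives $P(0)=P'(0)=0$.

**Theorem 5.2.** *Suppose that $P\not\equiv0$, which is always the case if $\beta$ is irrational. Let $k+1\ge2$ be the order of its zero at the origin. There is $c>0$ such that, for all small $\varepsilon$, every admissible $v$ satisfies*

$$W\ge c\,\varepsilon^{k/(k+1)}.$$

*For the forward differences of [21], $k=1$ for every $\beta>0$.*

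*Proof.* If $\beta$ is irrational, distinct pairs $(a_1,a_t)$ give distinct frequencies in $P$. The coefficients of these frequencies cannot all vanish, because $\sum_a(c_{1,a}+\beta c_{t,a})a_1=1$. For forward differences,

$$P(\theta)=e^{i\beta\theta}+\beta e^{-i\theta}-1-\beta,\qquad P''(0)=-\beta(1+\beta)\ne0.$$

We turn to the estimate. Write $[\,\cdot\,]$ for $\varepsilon^{d+1}$ times the sum over all nodes, and $D_j^*$ for the adjoint of $D_j$. For a fixed smooth $\zeta$, we have $D_j^*\zeta=-\partial_j\zeta+O(\varepsilon)$ locally uniformly.

Put $L=D_1+\beta D_t$ and $r=-Lv$. Over $Q$, admissibility gives $0\le r\le2\beta\mu$. For small $\varepsilon$, both $r$ and $\mu$ vanish unless $-1\le t\le t_1+1$. Since $L\mu=D_tr$, summation by parts gives

$$[\mu L^*\zeta]=[rD_t^*\zeta]\tag{5.1}$$

for every $\zeta$ whose support in $x$ is compact.

We first determine the mass of $\mu$. For any fixed $\chi\in C_c^\infty(\operatorname{int}Q)$,

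$$[\chi\mu]=\int\chi\,dx+O(\varepsilon).\tag{5.2}$$

To see this, write $v=v_0+v_1$ with $v_0=\mathbf 1_{\{t\le0\}}$. Then $\varepsilon\sum_tD_tv_0=-\sum_ac_{t,a}a_t=-1$, so $v_0$ contributes a Riemann sum for $\int\chi$. The function $v_1$ is bounded and vanishes outside $0\le t\le t_1$. Since $\partial_t\chi=0$, we have $[\chi D_tv_1]=[v_1D_t^*\chi]=O(\varepsilon)$. This proves (5.2).

Now fix such a $\chi$ with $\chi\ge0$ and $\int\chi=1$. Applying (5.2) to a larger cutoff shows that $\mu$ and $r$ have bounded mass over a neighborhood of $\operatorname{supp}\chi$. All error terms below are supported in this neighborhood.

Take $\zeta=\chi\xi$ in (5.1). We have $L^*\zeta=-\xi\,\partial_1\chi+O(\varepsilon)$ and $D_t^*\zeta=-\chi+O(\varepsilon)$. Therefore

$$[\chi r]\le C(W+\varepsilon).\tag{5.3}$$

Next take $\zeta=\chi e^{i\xi/\delta}$ with $\delta=\varepsilon^{k/(k+1)}$. Taylor expansion of $\chi$ and exactness on affine functions give

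$$L^*\zeta=e^{i\xi/\delta}\big(\varepsilon^{-1}P(\varepsilon/\delta)\chi-\partial_1\chi\big)+O(\varepsilon/\delta),\qquad|D_t^*\zeta|\le C(\chi+\varepsilon)/\delta.$$

Put $Z=(W+\varepsilon)/\delta$. By (5.3), $[rD_t^*\zeta]=O(Z)$. By (5.2) and the bound $|e^{i\xi/\delta}-1|\le g/\delta$,

$$[\mu\chi e^{i\xi/\delta}]=1+O(Z),\qquad[\mu\,\partial_1\chi\,e^{i\xi/\delta}]=O(Z).$$

Substitution in (5.1) yields

$$\varepsilon^{-1}|P(\varepsilon/\delta)|\,(1-CZ)\le CZ.$$

Since $(\varepsilon/\delta)^{k+1}=\varepsilon$, the first factor tends to a positive constant. Hence $Z$ is bounded away from zero. As $\varepsilon=o(\delta)$, we conclude that $W\ge c\delta$. ∎

For the scheme of [21], this error also appears in the thresholded solutions. Let $u_s(x)$ be the largest label $t$ with $v(x,t)>s$. Then $u_s(x)=t$ for a set of thresholds of measure $\varepsilon\mu(x,t)$. Consequently,

$$\int_0^1\varepsilon^d\sum_{x\in Q}g(x,u_s(x))\,ds=W\ge c\sqrt\varepsilon,$$

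although the true minimum is zero. For $d=2$, a mean error $\eta$ on this example requires at least a constant times $\eta^{-6}$ nodes with that scheme, at equal spacing in $x$ and $t$. With (3.3), $O(\eta^{-3})$ nodes suffice.

## 6. Conclusion

The thresholding theorem of [21] has a finite-dimensional counterpart once finite differences are replaced by spectral derivatives and the solution is filtered with a positive kernel. For periodic problems with data of smoothness $\alpha\le2$, the mean error has the optimal order $\varepsilon^\alpha$, with a constant independent of the convex regularizer. The same order holds on bounded domains under the assumptions of section 4. For Lipschitz data, no fixed finite-difference stencil attains this order for all regularizers.

Two questions remain open here. One is whether a local scheme with auxiliary variables can attain the optimal order. The other is whether (3.3) can be solved to the required accuracy in time nearly linear in the number of nodes.
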